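# APPROXIMATE COLLAPSIBILITY IN GRAPHICAL INTERACTION MODELS

Claude

*Autonomous unpublished manuscript*

The marginals of a mixed graphical interaction model need not be conditional Gaussian. We ask how well they can be approximated, in total variation and uniformly over the model, by an exponential family with $d$ arbitrary measurable statistics. The graph and the numbers of levels are fixed. The answer depends on an integer $r$, read from the graph, which is zero exactly when the omitted vertices form a strong collection. For $r\ge1$, the least error for the homogeneous model is $\exp\{-\Theta(d^{1/(2r)})\}$ as $d\to\infty$, whereas for the unrestricted model it is at least $1/2$ for every $d$.

*Key words and phrases.* Graphical models, collapsibility, CG-distribution, exponential family, Gaussian mixture, lower bound, polynomial approximation.

## 0. Introduction

A graphical interaction model for discrete and continuous variables consists of the conditional Gaussian (CG) distributions that are Markovian with respect to an undirected graph [Lauritzen and Wermuth (1989)]. It is collapsible onto a set $A$ of variables if its marginal on $A$ is the model of the induced subgraph. Extending Asmussen and Edwards (1983), Frydenberg (1990) proved that this happens exactly when every connected component of the omitted vertices is *simplicial* and *strong*. A component is simplicial if its boundary is complete. It is strong if it is wholly continuous or has a wholly discrete boundary. The same criterion holds for the homogeneous model, in which the covariance matrix does not depend on the discrete variables.

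When a component is not strong, the marginals involve Gaussian mixtures. One might hope to repair this by adding terms to the log density of the marginal model, accepting a small error. We determine how far such a repair can go.

Let $e_d$ be the least worst-case total variation error that can be achieved for the marginals by an exponential family with $d$ statistics. Let $r$ be the largest number of continuous boundary vertices of an omitted component that contains a discrete vertex. All components are strong precisely when $r=0$. For a fixed graph with fixed numbers of levels, and $r\ge1$, we prove the following.

1. In the homogeneous model, error $\varepsilon$ requires of the order of $(\log 1/\varepsilon)^{2r}$ statistics as $\varepsilon\to0$, and this many suffice. The lower bound allows any measurable statistics and any base measure. The upper bound uses polynomial interactions.
2. In the unrestricted model, $e_d\ge1/2$ for every $d$. If the graph is complete and the omitted discrete variables have $k$ joint levels, then the subgraph model has error exactly $1-1/k$, and no finite-dimensional exponential family does better.

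Thus the two models, which obey the same criterion for exact collapsibility, obey different criteria for approximate collapsibility. Strongness can be dropped for the homogeneous model, at a price we determine up to constant factors. It cannot be dropped for the unrestricted model.

The later work on collapsibility known to us gives exact criteria, for example for conditional models [Didelez and Edwards (2004), Liu and Guo (2013)]. Sokoloski (2024) gives an exact condition for a marginal to remain in a prescribed exponential family. Among approximations, Lauritzen (1992) replaces a marginal by the CG-distribution with the same moments, and Nielsen (2021) converts univariate Gaussian mixtures into densities with polynomial logarithms. The closest quantitative results are those of Barron and Sheu (1991), who give upper bounds for smooth log densities on a bounded interval, and Rauh (2013), who studies the least dimension of an exponential family approximating all distributions on a finite set. Ma, Wu and Yang (2024) treat approximation *by* finite Gaussian mixtures. We know of no earlier bounds of the kind above, even for mixtures of two univariate Gaussian distributions.

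Section 1 fixes the notation, and Section 2 treats the unrestricted model. Sections 3 and 4 prove the lower and the upper bound for the homogeneous model. In Section 5 these results are combined into the main theorem and applied to collapsibility.

## 1. Preliminaries and notation

Let $G=(V,E)$ be an undirected graph with discrete vertices $\Delta$ and continuous vertices $\Gamma$. Each $\delta\in\Delta$ has a finite set $\mathscr I_\delta$ of at least two levels. A value of $X=(I,Y)$ is written $x=(i,y)\in\mathscr X=\mathscr I\times\mathbb R^\Gamma$. Subscripts denote projections and marginals. Densities refer to the product of counting and Lebesgue measure.

A *CG-distribution* has a positive density and makes $Y$ Gaussian given $I$. It is *homogeneous* if the conditional covariance is constant. We write $\mathscr M(G)$ for the class of $G$-Markovian CG-distributions and $\mathscr H(G)$ for its homogeneous members. Under $P^0$ all variables are independent, and each is uniform or standard Gaussian.

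A positive density that factorizes over complete sets is $G$-Markovian. By Lauritzen and Wermuth (1989), the log density of a member of $\mathscr H(G)$ is a sum of *interaction terms*

$$\lambda(i_U),\qquad \eta(i_U)y_\gamma,\qquad \kappa y_\beta y_\gamma\quad(\beta=\gamma\text{ allowed}),\tag{1.1}$$

each involving only the variables of a complete set.

Throughout, $A\subset V$ is fixed, and a *component* is a connected component of $V\setminus A$. The set $V\setminus A$ is a *simplicial collection* if each component $B$ has a complete boundary $\mathrm{bd}(B)$. It is a *strong collection* if each component satisfies $B\subset\Gamma$ or $\mathrm{bd}(B)\subset\Delta$.

**THEOREM 1.1** [Frydenberg (1990), Theorems 2.3, 3.3, 4.3, 5.4 and the closing remark]. *Let $\mathscr P$ be $\mathscr M(G)$ or $\mathscr H(G)$. All members of $\mathscr P_A$ are $G_A$-Markovian if and only if $V\setminus A$ is a simplicial collection. All are CG-distributions if and only if it is a strong collection. The model is collapsible onto $A$ if and only if both conditions hold.*

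**DEFINITION 1.2.** Let $r=r(G,A)$ be the maximum of $|\mathrm{bd}(B)\cap\Gamma|$ over the components $B$ that meet $\Delta$, with $r=0$ if there are none.

An *exponential family with $d$ statistics* on $\mathscr X_A$ is a class of probability measures of the form $\mathrm{const}\times\exp\{\theta'T(x)\}\nu(dx)$. Here $\nu$ is a fixed $\sigma$-finite measure and $T:\mathscr X_A\to\mathbb R^d$ is a fixed measurable map. We write $\|P-Q\|$ for the supremum over events of the difference in probability.

**DEFINITION 1.3.** For a class $\mathscr P$ of distributions on $\mathscr X$, put

$$e_d(\mathscr P_A)=\inf_{\mathscr E}\ \sup_{P\in\mathscr P}\ \inf_{Q\in\mathscr E}\|P_A-Q\|,$$

where $\mathscr E$ ranges over the exponential families with $d$ statistics.

This number is unchanged if $\mathscr P_A$ is replaced by its closure in total variation. For $Q\in\mathscr E$, let $q$ be the density of its absolutely continuous part. Then $\int q\le1$ and

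$$q=he^f,\qquad f\in\operatorname{span}(1,T_1,\dots,T_d),\tag{1.2}$$

where $h\ge0$ depends only on $\nu$. If $P$ has density $p$, then

$$\|P-Q\|=1-\int\min(p,q),\qquad \int|p-q|\le2\|P-Q\|.\tag{1.3}$$

## 2. The marginals of $\mathscr M(G)$

We first show that every exponential family admits arbitrarily many Gaussian distributions of which each member of the family can overlap only one appreciably. The compactness step in the proof is of a kind familiar from closures of exponential families [Csiszár and Matúš (2005)].

**LEMMA 2.1.** *Let $h\ge0$ be a measurable function on $\mathbb R^s$, $s\geq1$, and let $F$ be a finite-dimensional space of measurable real functions. For every $k\ge1$ and $\eta>0$ there are Gaussian densities $g_1,\dots,g_k$ with the following properties. They have independent coordinates and differ only in the law of the first coordinate. Whenever $q=he^f$ with $f\in F$ and $\int q\le1$, we have $\int\min(g_j,q)<2\eta$ for all but at most one $j$.*

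**PROOF.** We may assume that $\{h>0\}$ has positive measure. Among its subsets of positive measure, choose $\Omega$ to minimize the dimension of $F|_\Omega$, identifying functions that agree almost everywhere. A nonzero member of $F|_\Omega$ is then nonzero almost everywhere on $\Omega$, since otherwise its zero set would give a smaller dimension.

For any probability density $g$, the set of $f\in F|_\Omega$ satisfying

$$\int_\Omega he^f\le1,\qquad \int_\Omega\min(g,he^f)\ge\eta\tag{2.1}$$

is bounded. Otherwise it contains a sequence with $\|f_m\|\to\infty$ for which $f_m/\|f_m\|$ converges to a nonzero function. At almost every point of $\Omega$, $f_m$ then tends to $+\infty$ or to $-\infty$. By Fatou's lemma and the first inequality, the limit is $-\infty$ almost everywhere. Dominated convergence now contradicts the second inequality.

By the Lebesgue density theorem, some $g_1=N(\mu,\sigma^2\mathrm{Id})$ gives mass less than $\eta$ to $\Omega^c$. Suppose that $g_1,\dots,g_j$ have been chosen. By boundedness, all functions $he^f$ satisfying (2.1) for at least one of these densities lie below a single finite function on $\Omega$. Hence they are bounded by a constant $L$ on some $\Omega'\subset\Omega$ whose complement has $g_1$-mass less than $\eta$.

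Let $g_{u,\tau}$ be $g_1$ with the law of the first coordinate replaced by $N(u,\tau^2)$. The integral $\int\min(g_{u,\tau},L)$ does not depend on $u$. By rescaling the first coordinate and dominated convergence, it tends to zero with $\tau$. Fix $\tau<\sigma$ making it less than $\eta$. Since $g_1$ is a mixture over $u$ of the $g_{u,\tau}$, one of them gives mass less than $\eta$ to the complement of $\Omega'$. Take it as $g_{j+1}$. Then $\int\min(g_{j+1},q)<2\eta$ for every $q$ satisfying (2.1) with one of $g_1,\dots,g_j$.

Given $q$, let $j$ be the first index, if any, for which (2.1) holds with $g=g_j$. The assertion holds for later indices by construction. It holds for any index at which (2.1) fails, because each of the densities gives mass less than $\eta$ to $\Omega^c$. □

Let $\Gamma^*$ be the union of the connected components of $G_\Gamma$ that meet $A$, and put $D=\mathrm{bd}(\Gamma^*)\setminus A$. Thus $D$ consists of the omitted discrete vertices that are joined to $A\cap\Gamma$ through continuous vertices. It is nonempty exactly when $r\ge1$. In that case define

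$$k_0=\max\{|\mathscr I_U|:\ U\subset D,\ U\cup\{\beta\}\text{ is complete for some }\beta\in\Gamma^*\},\qquad k_1=|\mathscr I_D|,$$

so that $2\le k_0\le k_1$. Let $d_0$ be the dimension of the exponential family of all CG-distributions on $\mathscr X_A$.

**THEOREM 2.2.** *Suppose $r\ge1$. Then $e_d(\mathscr M(G)_A)\ge1-1/k_0$ for every $d$. Every member of $\mathscr M(G)_A$ is within $1-1/k_1$ of a CG-distribution, so $e_d(\mathscr M(G)_A)\le1-1/k_1$ for $d\ge d_0$.*

**PROOF.** Take $U$ and $\beta$ attaining $k_0$, and a shortest path in $\Gamma$ from $\beta$ to $A\cap\Gamma$. Its endpoint $\gamma$, possibly equal to $\beta$, is its only vertex in $A$. Given an exponential family, fix a cell $i_A^*$. Apply Lemma 2.1 to the functions (1.2) on that cell, with $k=k_0$ and with $y_\gamma$ as first coordinate.

Define $P$ as follows. Let $I_U$ be uniform, let $Y_\beta$ be Gaussian given $I_U$, and obtain each later variable on the path by adding independent Gaussian noise to its predecessor. If the noise is small enough, the $k_0$ conditional laws of $Y_\gamma$ can be made equal to the first marginals of the $g_j$. Let all other variables be independent. Give those in $A\cap\Gamma$ the laws they have under the $g_j$, and arrange that $P(I_A\ne i_A^*)<\eta$. Then $P\in\mathscr M(G)$, and every member of the exponential family satisfies

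$$\int\min(p_A,q)\le\eta+\sum_j\int\min\{g_j/k_0,\ q(i_A^*,\cdot)\}\le\eta+1/k_0+2k_0\eta.$$

The lower bound follows from (1.3) on letting $\eta\to0$.

For the upper bound, take any $P\in\mathscr M(G)$. Since $\mathrm{bd}(\Gamma^*)\subset(A\cap\Delta)\cup D$, the Gaussian law of $Y_A$ given $I$ depends only on $(I_A,I_D)$. Given $I_A$, therefore, $Y_A$ is a mixture of at most $k_1$ Gaussian distributions. Keep the law of $I_A$, and in each cell replace the mixture by its heaviest term. The resulting CG-density $q$ satisfies $p_A\ge q/k_1$, and (1.3) gives the bound. □

## 3. A lower bound for $\mathscr H(G)$

The preceding argument needs unequal variances. For the homogeneous model we show instead that linear combinations of marginal log densities, with controlled coefficients, approximate many orthogonal cosines. The use of orthogonal sinusoids to bound linear approximation from below is standard; see Barron (1993).

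In this section $r\ge1$. Let $B$ be a component attaining $r$, and put $S=\mathrm{bd}(B)\cap\Gamma$.

**LEMMA 3.1.** *For all $a\in\mathbb R^S$ and $b\in\mathbb R$, the closure of $\mathscr H(G)_A$ contains the distribution $P_{a,b}$ with density*

$$p_{a,b}(x_A)=p_A^0(x_A)\,e^{-|a|^2/2}\,\frac{\cosh(a'y_S+b)}{\cosh b}.$$

**PROOF.** As in Frydenberg (1990), Lemma 2.2, code the levels of each $\alpha\in B\cap\Delta$ by a sign $u_\alpha$ taking both values, and choose positive weights $w_\alpha(i_\alpha)$ summing to one over the levels of each sign. For $\alpha\in B\cap\Gamma$ put $u_\alpha=y_\alpha$. Fix $\delta\in B\cap\Delta$ and give $X_B$ the density proportional to

$$\prod_{\alpha\in B\cap\Delta}w_\alpha(i_\alpha)\ \exp\Big\{bu_\delta-M\sum(u_\alpha-u_\beta)^2\Big\},$$

where the sum is over the edges of $G_B$. Its quadratic part in the continuous variables is positive definite, because $B$ is connected and contains a discrete vertex.

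For $\gamma\in S$ choose a neighbour $\beta(\gamma)\in B$, and let $Y_\gamma$ be $a_\gamma u_{\beta(\gamma)}$ plus independent standard Gaussian noise. Let the remaining variables be independent, with their laws under $P^0$. This defines a member of $\mathscr H(G)$.

Given the signs, the continuous variables in $B$ have covariance $O(1/M)$, and their mean minimizes the sum of squares. The minimum is zero exactly when all signs agree. Hence, as $M\to\infty$, $(u_\alpha)_{\alpha\in B}$ converges in law to $\pm(1,\dots,1)$, with probabilities proportional to $e^{\pm b}$. The density of $X_A$ converges pointwise to $p_{a,b}$, and Scheffé's lemma finishes the proof. □

**LEMMA 3.2.** *Let $J=2(r+6)n^2+1$. There are numbers $\lambda_j$, depending on the integer $n$, such that $|\lambda_j|\le e^{10n}$ and*

$$\sup_{0\le u\le rn}\Big|\cos(2\pi nu)-\sum_{|j|\le J}\lambda_j\log\cosh\Big(u+\frac j{2n}\Big)\Big|\longrightarrow0\qquad(n\to\infty).$$

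**PROOF.** Put $s=1/(2n)$ and

$$\psi(u)=\log\cosh(u+s)-2\log\cosh u+\log\cosh(u-s).$$

This is the convolution of $\cosh^{-2}$ with $(s-|u|)_+$. Hence $\psi(u)=O(e^{-2|u|})$ uniformly in $n$, and

$$\int\psi(u)e^{-\mathrm i\omega u}\,du=\frac{\pi\omega}{\sinh(\pi\omega/2)}\cdot\frac{4\sin^2(\omega s/2)}{\omega^2}.$$

Poisson summation gives

$$\sum_{j\in\mathbb Z}(-1)^j\psi(u+js)=8\sum_{l=1,3,5,\dots}\frac{\cos(2\pi nlu)}{l\sinh(\pi^2nl)}.$$

Multiply by $\sinh(\pi^2n)/8$. The right side becomes $\cos(2\pi nu)+o(1)$, uniformly in $u$. On the left, terms with $|j|\ge J$ have $|u+js|\ge6n$ when $0\le u\le rn$, so together they contribute $O(ne^{(\pi^2-12)n})=o(1)$. Expanding the other terms gives coefficients of absolute value at most $\sinh(\pi^2n)/2\le e^{10n}$. □

**THEOREM 3.3.** *Suppose $r\ge1$. There is an $n_0$, depending only on $r$, such that*

$$e_d(\mathscr H(G)_A)\ge e^{-(2r+12)n}$$

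*for every integer $n\ge n_0$ with $n^{2r}>2d+4$.*

**PROOF.** Put $\varepsilon=e^{-(2r+12)n}$ and suppose $e_d<\varepsilon$. By Lemma 3.1, some family with $d$ statistics has a member $Q_{a,b}$ within $\varepsilon$ of each $P_{a,b}$. We use the $O(n^{2r+2})$ pairs

$$a=n^{-3/2}m,\quad m\in\{1,\dots,n^2\}^r,\qquad b=j/(2n),\quad |j|\le J.$$

Let $\mu$ be $P_A^0$ with the law of $Y_S$ replaced by the uniform law on $[0,\sqrt n]^r$. On this cube we have $0\le a'y_S\le rn$, and also $|a|^2\le rn$. Thus $p_{a,b}/p_A^0\ge e^{-3rn/2}$ there. For $n\ge7$ we have $d\mu/dP_A^0\le e^{rn/2}$, and so

$$\mu\le e^{2rn}P_{a,b}.$$

By (1.3) and Markov's inequality,

$$\mu\big\{|q_{a,b}/p_{a,b}-1|>e^{-11n}\big\}\le2\varepsilon e^{(2r+11)n}=2e^{-n}.$$

Let $\Omega$ be the complement of the union of these sets. Then $\mu(\Omega)=1-o(1)$. On $\Omega$ we have $h>0$ and $|\log q_{a,b}-\log p_{a,b}|\le2e^{-11n}$ for all the pairs used.

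Let $F$ be the span of $1,\log(h/p_A^0),T_1,\dots,T_d$ on $\Omega$, extended by zero outside $\Omega$. Each function $\log\cosh(a'y_S+b)$ is within $2e^{-11n}$ of a member of $F$, uniformly on $\Omega$. Combine these approximations with the coefficients of Lemma 3.2, whose absolute sum is $O(n^2e^{10n})$. It follows that each of the functions

$$\phi_m=\sqrt2\cos(2\pi m'y_S/\sqrt n)$$

is within $o(1)$ of $F\cap L^2(\mu)$ in $L^2(\mu)$. The bound on the error depends only on $n$ and $r$.

The $n^{2r}$ functions $\phi_m$ are orthonormal. If $\Pi$ is the orthogonal projection onto $F\cap L^2(\mu)$, Bessel's inequality gives

$$d+2\ge\operatorname{tr}\Pi\ge\sum_m\|\Pi\phi_m\|_2^2=(1-o(1))n^{2r}.$$

For large $n$ this contradicts $n^{2r}>2d+4$. □

## 4. Polynomial interactions

We now match Theorem 3.3. The difficulty is uniformity: the cell means may be separated on many different scales, and the degree of the approximating polynomial must not depend on these scales. The first lemma deals with this.

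For points $c_1,\dots,c_K\in\mathbb R^s$, write

$$\rho_a(z)=2+|z-c_a|,\qquad \rho(z)=\min_a\rho_a(z).$$

Since $\rho\ge2$, constant factors can be absorbed into powers of $\rho$.

**LEMMA 4.1.** *For every $K$ there is an integer $M$ with the following property. For any nonempty set of at most $K$ points and any integer $N\ge1$, there are polynomials $\chi_a$ of degree at most $MN$ such that*

$$\sum_a\chi_a=1,\qquad |\chi_a|\le(\rho^M/\rho_a)^N\quad\text{on }\mathbb R^s.$$

**PROOF.** We first take $N=1$ and use induction on $K$. Let $L$ be the diameter of the set. If $L\le1$, take $\chi_1=1$ and the other polynomials zero. This suffices because $\rho_1\le\rho+1\le\rho^2$.

Otherwise number the points so that $|c_2-c_1|=L$, and put $t(z)=(z-c_1)'(c_2-c_1)/L^2$. The numbers $t_a=t(c_a)$ lie in $[0,1]$ and include both endpoints. They can therefore be divided into two nonempty groups separated by a gap of at least $1/K$. Also $|t(z)|\le\rho(z)$.

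Let $m$ be the constant for $K-1$ points. For $\nu=1,2$, let $u_\nu(t)$ be the product of $(t-t_a)^m$ over group $\nu$. The coefficients of $u_1$ and $u_2$ are bounded, and their resultant is bounded away from zero, in terms of $K$ alone. Cramer's rule for the Sylvester matrix gives

$$u_1v_1+u_2v_2=1,$$

where the degrees and coefficients of $v_1,v_2$ are bounded in terms of $K$.

Let $\chi_a'$ be the polynomials given by induction for each group separately. Put $\chi_a=u_2v_2\chi_a'$ in group 1 and $\chi_a=u_1v_1\chi_a'$ in group 2. These sum to one. For $a$ in group 1 we have $|\chi_a'|\rho_a\le(\rho')^m$, where $\rho'$ is the minimum of the $\rho_b$ over that group. With $C$ depending only on $K$, there are two cases.

- If a point nearest to $z$ is in group 1, then $\rho'=\rho$ and $|u_2v_2|\le\rho^C$.
- If a nearest point $c_b$ is in group 2, then $|t-t_b|\le\rho/L$. Hence $|u_2v_2|\le L^{-m}\rho^C$, while $\rho'\le\rho+L\le2L\rho$.

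In both cases $|\chi_a|\rho_a\le\rho^{C+2m}$. Group 2 is symmetric, and the induction is complete.

For general $N$, let $M_1$ be the constant just obtained, and expand $1=(\sum_a\chi_a)^{KN}$ into at most $K^{KN}$ products. Each product contains some $\chi_a$ at least $N$ times, and we assign it to one such $a$. The sum of the products assigned to $a$ has degree at most $M_1KN$ and absolute value at most $K^{KN}\rho^{M_1KN}\rho_a^{-N}$. Thus $M=M_1K+K^2$ suffices. □

**LEMMA 4.2.** *Fix $s,K$ and $C_0,R\ge1$. There is a $C$ such that the following holds for all $n\ge C$. Let $f=\log\sum_je^{\ell_j}$, with at most $K$ affine functions on $\mathbb R^s$ satisfying $\ell_1=0$ and $\ell_j(z)\le C_0n(1+|z|^2)$. Then there is a polynomial $g$ of degree at most $Cn^2$ with*

$$|f-g|\le e^{-2n}\ \text{ on }[-R,R]^s,\qquad |f-g|\le(2+|z|)^{Cn^2}\ \text{ on }\mathbb R^s.$$

**PROOF.** Write $\ell_j=\beta_j+\alpha_j'z$. The hypothesis at $z=\alpha_j/(2C_0n)$ gives

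$$\beta_j\le C_0n-|\alpha_j|^2/(4C_0n).$$

For a sufficiently large constant $C_1$, every term with $|\alpha_j|>C_1n$ therefore has $\ell_j\le-3n$ on the cube. Omitting these terms gives a function $f_0$ with $|f-f_0|\le Ke^{-3n}$ there.

For complex $z$ with $|\operatorname{Im}z|\le1/(C_1n)$, each remaining $e^{\ell_j}$ has argument in $[-1,1]$. Their sum has real part at least 1, since it includes $e^{\ell_1}=1$. So $f_0$ is holomorphic in this region, and it is $O(n)$ when $\operatorname{Re}z$ is bounded. The region contains the product of $s$ Bernstein ellipses about $[-R,R]$ with parameter $1+c/n$, for a constant $c>0$.

A function holomorphic and bounded by $H$ in the ellipse with parameter $\tau$ has $m$th Chebyshev coefficient at most $2H\tau^{-m}$ in absolute value [Trefethen (2013), Theorem 8.1]. Applied in each variable, this bounds the coefficients of $f_0$ by

$$O(n)(1+c/n)^{-(m_1+\dots+m_s)}.$$

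Let $g$ be the expansion truncated at total degree $C_2n^2$. The error on the cube is $O(n^{s+1}e^{-cC_2n/4})$, which proves the first bound when $C_2$ is large. The $m$th Chebyshev polynomial is at most $(2+2|x|)^m$ in absolute value on $\mathbb R$. Together with $0\le f\le\log K+C_0n(1+|z|^2)$, this proves the second bound. □

We next join the local approximations. We also make the result lie below $f$ everywhere, so that exponentiating it creates no mass far from the cell means.

**PROPOSITION 4.3.** *Fix $s$ and $K$. There is a $C$ such that the following holds for all $n\ge C$. Let $f=\log\sum_je^{\ell_j}$, with at most $K$ affine functions on $\mathbb R^s$. Let at most $K$ points $c_a$ be given, and suppose that for each $a$ there is an index $j(a)$ with*

$$\ell_j(y)-\ell_{j(a)}(y)\le n+\tfrac12|y-c_a|^2\quad\text{for all }j\text{ and }y.\tag{4.1}$$

*Then there is a polynomial $g$ of degree at most $Cn^2$ such that $g\le f$ everywhere, and $f-g\le e^{-n}$ on each ball $|y-c_a|\le2\sqrt n$.*

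**PROOF.** If there are no points, take $g=\ell_1$. Otherwise take $M$ from Lemma 4.1 and put

$$R=4K^29^M,\qquad \Lambda=R^{2M}+R.$$

Start with radius $2\sqrt n$. Whenever two centres are within $\Lambda$ times the current radius, delete one of them and multiply the radius by $\Lambda+1$. The new balls cover the old ones, and the process stops after fewer than $K$ steps.

Rescale so that the final radius is 1, and call the new variable $z$. The remaining centres are more than $\Lambda$ apart. Condition (4.1) now gives $\ell_j-\ell_{j(a)}\le C_0n(1+|z-c_a|^2)$, with $C_0$ depending only on $K$.

Apply Lemma 4.2 to $f-\ell_{j(a)}$ about each remaining centre. We obtain an integer $N$ with $n^2\le N=O(n^2)$, and polynomials $g_a$ of degree at most $N$, such that

$$|f-g_a|\le e^{-2n}\ \text{ where }\rho_a\le R,\qquad |f-g_a|\le\rho_a^N\ \text{ everywhere}.$$

Take the $\chi_a$ of Lemma 4.1 with exponent $4N$, and put $g^*=\sum_a\chi_ag_a$. Since $f-g^*=\sum_a\chi_a(f-g_a)$, for large $n$ we have

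$$|f-g^*|\le K\rho^{4MN}\le\rho^{5MN}\quad\text{everywhere}.\tag{4.2}$$

Suppose that $\rho(z)=\rho_b(z)\le R$. For $a\ne b$ the separation gives $\rho_a\ge R^{2M}$, and so $|\chi_a|\le\rho_a^{-2N}$. As the $\chi_a$ sum to one, $|\chi_b|\le K$. Thus, for large $n$,

$$|f-g^*|\le Ke^{-2n}+K2^{-N}\le\tfrac14e^{-n}\quad\text{where }\rho\le R.\tag{4.3}$$

Now take the polynomials $\bar\chi_a$ of Lemma 4.1 with exponent 1, and put

$$W_0=2K\sum_a\bar\chi_a^2\,(4+|z-c_a|^2),\qquad W=(W_0/R)^{5MN}.$$

Since $\sum_a\bar\chi_a^2\ge1/K$ and $\rho_a^2\le2(4+|z-c_a|^2)\le2\rho_a^2$, we have

$$\rho^2\le W_0\le2K^2\rho^{2M}.$$

On the unit balls $\rho\le3$, so $W_0\le R/2$ and $W\le2^{-N}$. Where $\rho>R$, we have $W\ge\rho^{5MN}$.

Put $g=g^*-W-\frac14e^{-n}$, a polynomial of degree $O(N)$. By (4.2) and (4.3), $g\le f$ everywhere. On the unit balls, $f-g\le\frac12e^{-n}+2^{-N}\le e^{-n}$. □

For $N\ge2$, let $\mathscr E_N$ be the family of all densities on $\mathscr X_A$ whose logarithm is a sum of interaction terms (1.1) for $G_A$ and one further term for each component $B$. This term is a polynomial in the continuous variables of $\mathrm{bd}(B)$, with coefficients depending on the discrete variables of $\mathrm{bd}(B)$. Its degree is at most $N$ if $B$ meets $\Delta$, and at most 2 otherwise.

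Then $\mathscr E_N$ is an exponential family with $O(N^r)$ statistics. If $V\setminus A$ is a simplicial collection, all its members are $G_A$-Markovian.

**THEOREM 4.4.** *There are constants $c,C>0$, depending only on $G$, $A$ and the numbers of levels, such that for every $N\ge2$,*

$$\sup_{P\in\mathscr H(G)}\ \inf_{Q\in\mathscr E_N}\|P_A-Q\|\le Ce^{-c\sqrt N}.$$

**PROOF.** Let $P\in\mathscr H(G)$. No interaction term involves two components, so the components can be integrated out separately. For a component $B$, put $S=\mathrm{bd}(B)\cap\Gamma$ and $U=\mathrm{bd}(B)\cap\Delta$. Integrating over its continuous variables and summing over its discrete variables contributes to $\log p_A$ a quadratic form in $y_S$ plus

$$f_B=\log\sum_{j\in\mathscr I_B}e^{\ell_j(y_S)},$$

where the $\ell_j$ are affine, with coefficients depending on $i_U$. Homogeneity is what makes the quadratic form independent of $j$. Moreover,

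$$\pi_j:=P(I_B=j\mid X_A)=e^{\ell_j-f_B}.$$

If $B\subset\Gamma$ or $S=\varnothing$, then $f_B$ is already an admissible term, and we put $g_B=f_B$.

Otherwise choose linear coordinates on $\mathbb R^S$ in which $Y_S$ given $I=i$ has law $N(c_i,\mathrm{Id})$. One choice serves all cells, and it preserves the degrees of polynomials. Fix a value of $i_U$, and consider the cells $i$ with this value and with $P(I=i)\ge e^{-n}$. For such a cell and any $j$,

$$P(I=i)\,E\big(e^{\ell_j-\ell_{i_B}}\mid I=i\big)\le E\big(1_{\{I_B=i_B\}}\pi_j/\pi_{i_B}\big)=E\pi_j\le1.$$

Write $\ell_j-\ell_{i_B}=\beta+\alpha'(y_S-c_i)$. The inequality gives $\beta+|\alpha|^2/2\le n$, which implies (4.1) at $c_i$.

Apply Proposition 4.3, with $K=|\mathscr I|$, for each value of $i_U$. For large $n$ this gives a polynomial $g_B\le f_B$ of degree $O(n^2)$, with coefficients depending only on $i_U$. A standard Gaussian vector $Z$ of dimension at most $r$ satisfies $Ee^{|Z|^2/4}\le2^{r/2}$. Allowing for the cells of probability below $e^{-n}$ and for the event $|Z|>2\sqrt n$, we obtain

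$$P(f_B-g_B>e^{-n})\le(|\mathscr I|+2^{r/2})e^{-n}.$$

Hence $\tilde q=p_A\exp\{-\sum_B(f_B-g_B)\}$ satisfies $\tilde q\le p_A$ and $\int\tilde q\ge1-O(e^{-n})$. Its normalization $q$ belongs to $\mathscr E_N$ once $N$ exceeds a constant multiple of $n^2$. Since $\min(p_A,q)\ge\tilde q$, (1.3) gives $\|P_A-Q\|=O(e^{-n})$. None of the constants depends on $P$. Taking $n$ proportional to $\sqrt N$ proves the theorem for large $N$, and enlarging $C$ covers the rest. □

## 5. Approximate collapsibility

The preceding sections combine as follows.

**THEOREM 5.1.** *Fix $G$, $A$ and the numbers of levels, and let $r=r(G,A)$.*

(i) *If $r=0$, then $e_d(\mathscr H(G)_A)=e_d(\mathscr M(G)_A)=0$ for $d\ge d_0$.*

(ii) *If $r\ge1$, there are $c,C>0$ such that, for all sufficiently large $d$,*

$$\exp\{-Cd^{1/(2r)}\}\le e_d(\mathscr H(G)_A)\le\exp\{-cd^{1/(2r)}\}.$$

(iii) *If $r\ge1$, then $e_d(\mathscr M(G)_A)\ge1-1/k_0\ge1/2$ for every $d$. If also $D\cup\{\beta\}$ is complete for some $\beta\in\Gamma^*$, then*

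$$e_d(\mathscr M(G)_A)=1-1/|\mathscr I_D|\qquad\text{for all }d\ge d_0.$$

**PROOF.** Part (i) follows from Theorem 1.1. In (ii), the lower bound is Theorem 3.3 with $n=\lceil(2d+5)^{1/(2r)}\rceil$, and the upper bound is Theorem 4.4 with $N$ proportional to $d^{1/r}$. Part (iii) is Theorem 2.2, since the additional condition gives $k_0=k_1$. □

**DEFINITION 5.2.** A model $\mathscr P$ is *approximately collapsible* onto $A$ if, for every $\varepsilon>0$, some finite-dimensional exponential family of positive $G_A$-Markovian densities has a member within $\varepsilon$ of each member of $\mathscr P_A$.

**COROLLARY 5.3.** *$\mathscr H(G)$ is approximately collapsible onto $A$ if and only if $V\setminus A$ is a simplicial collection. $\mathscr M(G)$ is approximately collapsible onto $A$ if and only if it is collapsible onto $A$.*

**PROOF.** Suppose that positive $G_A$-Markovian densities converge to $p_A$ in total variation. Along a subsequence, all their marginal densities converge almost everywhere. The identities

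$$q_{A_1\cup A_2\cup U}\,q_U=q_{A_1\cup U}\,q_{A_2\cup U},$$

which express the required conditional independences, then pass to the limit. By Theorem 1.1, the simplicial condition is therefore necessary for both models.

For $\mathscr H(G)$ it is sufficient by Theorem 4.4. For $\mathscr M(G)$, Theorem 5.1(iii) also forces $r=0$, so the model is collapsible by Theorem 1.1. Conversely, if it is collapsible, the exponential family $\mathscr M(G_A)$ has error zero. □

**EXAMPLE 5.4.** Let $A$ be a complete set of $s\ge1$ continuous vertices, so that the simplicial condition holds.

(a) Add one discrete vertex with $k$ levels, adjacent to all of $A$. The homogeneous model needs of the order of $(\log1/\varepsilon)^{2s}$ statistics. For the unrestricted model, the Gaussian family has error $1-1/k$, and no finite number of additional statistics reduces it.

(b) Instead, give each vertex of $A$ its own binary neighbour. The marginals are now mixtures of $2^s$ Gaussian distributions, but $r=1$. For each fixed $s$, the homogeneous model needs only of the order of $(\log1/\varepsilon)^2$ statistics.

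(c) Instead, add a continuous vertex adjacent to all of $A$, and a binary vertex adjacent to that vertex alone. The marginals are mixtures of only two Gaussian distributions, and all dependence on the binary variable passes through one vertex. Nevertheless the exponent for the homogeneous model is again $2s$.

Frydenberg (1990) also showed that collapsibility is equivalent to $X_A$ being a cut, meaning that its distribution and the conditional distribution of the other variables vary independently. The number $e_d$ measures the failure of this property as well. Combining an approximating family $\mathscr E$ with the conditional distributions of the original model gives a model in which $X_A$ is a cut, and the joint error equals the marginal error. Conversely, marginalization cannot increase an error. Thus $e_d$ is the least error in approximating the original model by one in which $X_A$ is a cut and has an exponential family with $d$ statistics as its marginal model.

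Three questions are not settled here. We have not matched the constants in Theorem 5.1(ii), and we have not found the limit of $e_d(\mathscr M(G)_A)$ when $k_0<k_1$. Also, Theorem 4.4 concerns the best approximation in total variation. It does not assert that the maximum likelihood fit in $\mathscr E_N$ attains the same rate.
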